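# Sharp Sobolev regularity and Lipschitz criteria for a bilinear pointwise tracking optimal control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study locally optimal controls $\bar u$ for a semilinear elliptic PDE on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$. The control is a reaction coefficient with values in $[\mathtt a,\mathtt b]$, and the cost tracks the state at $N$ points. For data in $L^\eta(\Omega)$, $\eta\ge2$, we prove that $\bar u\in W^{1,q}(\Omega)$ for $q<\infty$ if $d=2$ and for $q<\min\{3,1+2\eta/3\}$ if $d=3$. Both ranges are sharp. For $\eta>d$, all locally optimal controls are Lipschitz unless the vector of desired states lies in a countably $(N-1)$-rectifiable set. This holds on every Lipschitz domain if $d=2$ or $0\notin[\mathtt a,\mathtt b]$, and otherwise under a cone condition that is necessary for polyhedra. Under the same hypotheses, we characterize Lipschitz continuity for all desired states, assuming in three dimensions that the data are smoother near the observation points. Finally, in three dimensions the unique optimal control can be discontinuous even if the data are smooth, $\Omega$ is convex, and $\mathtt a>0$.

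## 1. Introduction

This paper concerns the regularity of optimal reaction coefficients when the state is observed at finitely many points. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $\mathcal D\subset\Omega$ consist of $N\geq1$ points. For $\mathbf y=(y_t)_{t\in\mathcal D}\in\mathbb R^N$ and $\alpha>0$, the problem is to minimize

$$J(y,u):=\frac12\sum_{t\in\mathcal D}(y(t)-y_t)^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\tag{1.1}$$

subject to the *state equation*

$$-\Delta y+a(\cdot,y)+uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.2}$$

and the *control constraints*

$$u\in\mathbb U_{ad}:=\{v\in L^2(\Omega):\mathtt a\le v\le\mathtt b\text{ a.e. in }\Omega\}.\tag{1.3}$$

Here $\mathtt a<\mathtt b$ are real numbers and $f_0:=f-a(\cdot,0)\in L^\eta(\Omega)$ with $2\le\eta<\infty$. Section 2.2 lists the assumptions on $a$.

Bilinear elliptic control with a distributed cost is analyzed in [6, 11]. Problem (1.1)–(1.3) was introduced by Otárola, Quero, and Sasso [13]. They proved that a locally optimal control $\bar u$ lies in $H^1(\Omega)$, and that it is Lipschitz if $\Omega$ is a convex polygon, $\eta>2$, and $\mathtt a>0$ [13, Theorems 5.1 and 5.2]. They later obtained Lipschitz continuity on convex polyhedra for $\eta>3$ under the sign condition $f_0\ge0$, $f_0\not\equiv0$ [14, Theorem 5.2]. To our knowledge, these are the strongest published results.

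The control is a truncation of $\alpha^{-1}\bar y\bar p$, where $\bar y$ is the state and the adjoint state $\bar p$ has poles in $\mathcal D$. If $\bar y$ does not vanish at a pole, then $\bar u$ is constant near it. This argument goes back to additive problems [3, 5] and is used in [13, 14]. It leaves open what happens at a *degenerate point*, that is, a pole where $\bar y$ vanishes; [13] treats such points for $d=2$ and $\mathtt a>0$. The behavior at a nonconvex boundary is also left open. Our results are the following.

- *Sobolev regularity.* On every Lipschitz domain, $\bar u\in W^{1,q}(\Omega)$ for $q<\infty$ if $d=2$ and for $q<\min\{3,1+2\eta/3\}$ if $d=3$ (Theorem 5.2). The case $\eta=2$ has exactly the hypotheses of the $H^1(\Omega)$ result in [13].

- *Lipschitz regularity without convexity or sign conditions.* Let $\eta>d$. For $\mathbf y$ outside a countably $(N-1)$-rectifiable set, every locally optimal control belongs to $C^{0,1}(\bar\Omega)$ (Theorem 5.5). The domain is restricted only if $d=3$ and $0\in[\mathtt a,\mathtt b]$. The restriction allows all convex domains, all $C^1$ domains, and all polyhedra with vertex exponents at least $1/2$.

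- *Degenerate points.* For $\eta>d$, we give necessary and sufficient conditions for Lipschitz continuity near such a point if $d=2$, and for continuity if $d=3$. If $d=3$ and the data satisfy a local Hölder condition, then $\bar u$ is locally either Lipschitz, or Hölder continuous with best exponent $2/3$, or discontinuous. We identify which case occurs (Theorems 5.3 and 5.4).

- *Sharpness.* The Sobolev endpoints fail, and the exceptional set can have dimension $N-1$. In particular, the sign condition in [14] cannot simply be deleted, even if $\mathtt a>0$. The vertex condition is necessary (Theorems 6.1 and 6.3).

Section 2 fixes notation and assumptions. Section 3 contains estimates for the Dirichlet problem. In section 4 we describe the adjoint state and bound the set of exceptional desired states. The regularity theorems are proved in section 5, and the counterexamples are constructed in section 6.

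## 2. Notation and assumptions

### 2.1. Notation

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the points and radii under consideration. We set

$$\Pi(s):=\min\{\mathtt b,\max\{\mathtt a,s\}\},\qquad \mathtt m:=|\Pi(0)|=\operatorname{dist}(0,[\mathtt a,\mathtt b]).$$

In local arguments we move the point of interest to the origin and write $x=r\omega$ with $r=|x|$. The notation $w=O_1(r^s)$ means that $|w|+r|\nabla w|\lesssim r^s$ in a punctured neighborhood of the origin. The fundamental solution of $-\Delta$ is $\Gamma=(2\pi)^{-1}\log(1/r)$ if $d=2$ and $\Gamma=(4\pi r)^{-1}$ if $d=3$.

A *cone* is a set $K=\{r\omega:r>0,\ \omega\in\Sigma\}$, where $\Sigma\subsetneq\mathbb S^{d-1}$ is a Lipschitz domain. Its *exponent* $\lambda(K)$ is the number $\lambda>0$ for which $\lambda(\lambda+d-2)$ is the first Dirichlet eigenvalue of $\Sigma$. A sector or wedge of opening $\vartheta<2\pi$ has exponent $\pi/\vartheta>1/2$. We denote by $\theta_*$ the half-aperture of the circular cone in $\mathbb R^3$ whose exterior has exponent $1/2$. This is Taylor's angle [15], $\theta_*\approx49.3^\circ$.

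A subset of $\mathbb R^N$ is *countably $(N-1)$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{N-1}$. Such a set is Lebesgue null, and it is countable if $N=1$.

### 2.2. Assumptions

We work throughout under the hypotheses of [13].

- **(A.1)** $a$ is a Carathéodory function that is $C^2$ in $y$, and $f,a(\cdot,0)\in L^2(\Omega)$.
- **(A.2)** For some $a_0\in L^\infty(\Omega)$, we have $\partial_ya(x,y)\ge a_0(x)\ge-\mathtt a$ for a.e. $x$ and all $y$.
- **(A.3)** On bounded $y$-intervals, and uniformly in $x$, the functions $\partial_ya$ and $\partial_y^2a$ are bounded and $\partial_y^2a$ is Lipschitz in $y$.

The next two conditions are used only where stated. Condition **(B)** means that *at least one* of the following holds.

- **(B.1)** $0\notin[\mathtt a,\mathtt b]$.
- **(B.2)** $d=2$.
- **(B.3)** $d=3$, and there is $R>0$ such that each $\xi\in\partial\Omega$ is the vertex of a circular cone of half-aperture $\theta_*$ that is disjoint from $\Omega\cap B_R(\xi)$.
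- **(B.4)** $d=3$, and $\Omega$ is a polyhedron whose tangent cone at each vertex has exponent at least $1/2$.

Convex domains and $C^1$ domains in $\mathbb R^3$ satisfy (B.3).

Condition **(S)** means that, for some $\beta\in(0,1)$, $f_0$ is $C^{1,\beta}$ and $\partial_ya(\cdot,0)$ is $C^{0,\beta}$ in a neighborhood of $\mathcal D$.

## 3. The Dirichlet problem

### 3.1. Classical estimates

Besides the weak and strong maximum principles [8, Theorems 8.1 and 8.19], we use four known facts.

**(E.1)** Let $0\le V\in L^\infty(\Omega)$ and $g\in L^2(\Omega)$. The solution $w\in H_0^1(\Omega)$ of $-\Delta w+Vw=g$ belongs to $W^{1,3}(\Omega)\cap C(\bar\Omega)$ [10, Theorem 0.5]. It satisfies $\|w\|_{L^\infty(\Omega)}\le C_0\|g\|_{L^2(\Omega)}$ with $C_0=C_0(\Omega)$. Moreover, if $U$ is an open subset of a ball of radius $\rho$, $w\in H_0^1(U)$, and $s\ge2$, then $\|w\|_{L^\infty(U)}\lesssim\rho^{2-d/s}\|\Delta w\|_{L^s(U)}$ [8, Theorem 8.16].

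**(E.2)** Let $2\le s<\infty$, $U'\Subset U$, and $w\in H^1(U)$. Then $\|w\|_{W^{2,s}(U')}\lesssim\|w\|_{L^\infty(U)}+\|\Delta w\|_{L^s(U)}$ [8, Chapter 9]. Hence, if $B$ is a ball of radius $\rho$ and $W^{1,s}(B)\hookrightarrow L^q(B)$, scaling gives

$$\rho^{-d/q}\|\nabla w\|_{L^q(B)}\lesssim\rho^{-1}\|w\|_{L^\infty(2B)}+\rho^{1-d/s}\|\Delta w\|_{L^s(2B)}.\tag{3.1}$$

**(E.3)** Let $U$ be open and connected. If $w\in H^2_{loc}(U)$ satisfies $|\Delta w|\lesssim|w|$ and vanishes on a ball, then $w\equiv0$ [9, Section 17.2].

**(E.4)** Let $d=3$ and $0<\beta<1$. If $w$ is $H^2$ near the origin and $|\Delta w|\lesssim r^{1+\beta}$, then $w=P+O_1(r^{3+\beta})$ for a polynomial $P$ of degree at most three [4, Lemma 3.1].

### 3.2. Decay at the boundary

The role of cone exponents in boundary regularity is classical; see [12]. We need a bound that includes the limiting exponent $1/2$, so we give a proof.

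**Lemma 3.1 (decay in a cone).** *Let $s\ge2$ and $\sigma:=2-d/s>1/2$. Let $\xi\in\partial\Omega$ and $\Omega\cap B_R(\xi)\subset\xi+K$, where $\lambda(K)\ge1/2$. If $w\in H^1_0(\Omega)$ and $\Delta w\in L^s(\Omega)$, then for $x\in\Omega\cap B_R(\xi)$,*

$$|w(x)|\le C(d,s)\Big(\frac{|x-\xi|}{R}\Big)^{1/2}\Big(\|w\|_{L^\infty(\Omega\cap B_R(\xi))}+R^\sigma\|\Delta w\|_{L^s(\Omega)}\Big).$$

*Proof.* By scaling, we may take $\xi=0$ and $R=1$.

*Step 1.* Let $v\in H^1(B_\rho)$ be bounded, nonnegative, subharmonic, and zero outside $K$. We claim that

$$v(x)\lesssim(|x|/\rho)^{1/2}\|v\|_{L^\infty(B_\rho)}\quad\text{in }B_\rho.\tag{3.2}$$

We may assume that $\rho=1$ and $v\le1$. In $K\cap B_1$, the function $v$ lies below the harmonic function with the same trace. Separation of variables writes the latter as $\sum_jb_jr^{\lambda_j}\varphi_j(\omega)$. Here the $\varphi_j$ are orthonormal Dirichlet eigenfunctions of $\Sigma$, $\lambda_j\ge1/2$, and $\sum_jb_j^2\le|\mathbb S^{d-1}|$. Thus $\int_{B_r}v^2\lesssim r^{d+1}$. For $|x|<1/2$, the mean value inequality on $B_{|x|}(x)\subset B_{2|x|}$ gives $v(x)^2\lesssim|x|$. This proves (3.2).

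*Step 2.* Put $\Omega_k:=\Omega\cap B_{2^{-k}}$. Let $h_k\in H_0^1(\Omega)$ be harmonic in $\Omega_k$ with $w-h_k\in H_0^1(\Omega_k)$. By (E.1),

$$\|w-h_k\|_{L^\infty(\Omega)}\lesssim2^{-k\sigma}\|\Delta w\|_{L^s(\Omega)}.$$

The zero extensions of $|h_0|$ and $|h_k-h_{k-1}|$ are subharmonic in $B_1$ and $B_{2^{-k}}$, respectively. For $2^{-n-1}\le|x|<2^{-n}$, write

$$w=h_0+\sum_{k=1}^n(h_k-h_{k-1})+(w-h_n).$$

Applying (3.2) to all terms but the last, we get

$$|w(x)|\lesssim|x|^{1/2}\Big(\|w\|_{L^\infty(\Omega_0)}+\|\Delta w\|_{L^s(\Omega)}\sum_{k=0}^n2^{-k(\sigma-1/2)}\Big).$$

The sum is bounded because $\sigma>1/2$. ∎

**Theorem 3.2 (square root decay).** *Assume (B.2), (B.3), or (B.4). Let $s\ge2$ satisfy $2-d/s>1/2$. If $w\in H_0^1(\Omega)$ and $\Delta w\in L^s(\Omega)$, then $|w|\lesssim\operatorname{dist}(\cdot,\partial\Omega)^{1/2}$.*

*Proof.* The function $w$ is bounded by (E.1). Under (B.3), Lemma 3.1 applies at every boundary point with one radius $R$. The same holds under (B.2), because a planar Lipschitz domain satisfies a uniform exterior cone condition and every sector has exponent greater than $1/2$. In both cases we take for $\xi$ a boundary point nearest to $x$.

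Assume (B.4). Let $S_0$ be the set of vertices, $S_1$ the union of the closed edges, and $S_2=\partial\Omega$. We show by induction that $|w|\lesssim\operatorname{dist}(\cdot,S_k)^{1/2}$. For $k=0$ this is Lemma 3.1.

Let $k\in\{1,2\}$. There is $c>0$ such that, for $\xi\in S_k\setminus S_{k-1}$ and $\ell:=\operatorname{dist}(\xi,S_{k-1})$, the domain coincides in $B_{c\ell}(\xi)$ with a wedge or half-space having $\xi$ as a vertex. Given $x\in\Omega$, let $\xi\in S_k$ be nearest to $x$. If $|x-\xi|\ge c\ell$, then $\operatorname{dist}(x,S_{k-1})\lesssim|x-\xi|$ and the induction hypothesis suffices. Otherwise we apply Lemma 3.1 with $R=c\ell$, using that $|w|\lesssim\ell^{1/2}$ in $\Omega\cap B_R(\xi)$ and $R^\sigma\lesssim\ell^{1/2}$. ∎

## 4. The optimal control problem

By [13, Theorem 3.5], the control-to-state map $\mathcal S$ is $C^2$ from an $L^2(\Omega)$-neighborhood of $\mathbb U_{ad}$ into $H_0^1(\Omega)\cap C(\bar\Omega)$. With $y=\mathcal S(u)$, the derivative $z=\mathcal S'(u)h$ solves

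$$-\Delta z+(\partial_ya(\cdot,y)+u)z=-hy.\tag{4.1}$$

We define

$$F(u):=(\mathcal S(u)(t))_{t\in\mathcal D},\qquad j_{\mathbf y}(u):=\tfrac12|F(u)-\mathbf y|^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2.$$

As in [13], $\bar u\in\mathbb U_{ad}$ is *locally optimal* if it minimizes $j_{\mathbf y}$ on $\mathbb U_{ad}\cap\mathcal O$ for some $L^2(\Omega)$-open set $\mathcal O\ni\bar u$.

### 4.1. The adjoint state

For $t\in\mathcal D$, fix $\zeta_t\in C_0^\infty(\Omega\cap B_{1/2}(t))$ equal to one near $t$, with pairwise disjoint supports. Put $\Gamma_t:=\zeta_t\Gamma(\cdot-t)$. Then $-\Delta\Gamma_t=\delta_t-k_t$ with $k_t\in C_0^\infty(\Omega\setminus\mathcal D)$.

**Lemma 4.1 (Green functions).** *Let $0\le V\in L^\infty(\Omega)$. Let $R_t\in H_0^1(\Omega)$ solve $-\Delta R_t+VR_t=k_t-V\Gamma_t$, and put $G_t:=\Gamma_t+R_t$. If $w\in H_0^1(\Omega)$ solves $-\Delta w+Vw=g\in L^2(\Omega)$, then $w(t)=\int_\Omega G_tg$.*

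*Proof.* Since $\Gamma_t\in L^2(\Omega)$ has compact support and $w\in H^2_{loc}(\Omega)$, density gives $\int\Gamma_tg=w(t)-\int(k_t-V\Gamma_t)w$. By symmetry, $\int R_tg=\int(k_t-V\Gamma_t)w$. We add the two identities. ∎

Let $\bar u$ be locally optimal and $\bar y=\mathcal S(\bar u)$. The functions

$$V:=\bar u+\partial_ya(\cdot,\bar y),\qquad \tilde V:=\bar u+\int_0^1\partial_ya(\cdot,s\bar y)\,\mathrm ds$$

are bounded and nonnegative, and

$$-\Delta\bar y+\tilde V\bar y=f_0.\tag{4.2}$$

In particular, $\Delta\bar y\in L^\eta(\Omega)$. With $c_t:=\bar y(t)-y_t$, the adjoint state is $\bar p:=\sum_tc_tG_t$. Lemma 4.1 and (4.1) yield

$$F_t'(\bar u)h=-\int_\Omega\bar yG_th,\qquad j_{\mathbf y}'(\bar u)h=\int_\Omega(\alpha\bar u-\bar y\bar p)h.\tag{4.3}$$

We thus recover the projection formula of [13]:

$$\bar u=\Pi(\phi),\qquad\phi:=\alpha^{-1}\bar y\bar p.\tag{4.4}$$

The sets of poles and of degenerate points are

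$$\mathcal E:=\{t\in\mathcal D:c_t\ne0\},\qquad\mathcal Z:=\{t\in\mathcal E:\bar y(t)=0\}.$$

By construction,

$$\bar p=\sum_{t\in\mathcal E}c_t\Gamma_t+p_0,\qquad p_0\in H_0^1(\Omega),\qquad\Delta p_0=V\bar p-\sum_{t\in\mathcal E}c_tk_t.\tag{4.5}$$

By (E.1), $p_0\in W^{1,3}(\Omega)\cap C(\bar\Omega)$. Its Laplacian belongs to $L^{5/2}(\Omega)$, is bounded away from $\mathcal E$, and is $O(1/r)$ at each pole. Applying (3.1) on the balls $B_{r/4}(x)$, we obtain

$$p_0=O_1(1)\quad\text{at each pole}.\tag{4.6}$$

The function $\phi$ is continuous on $\bar\Omega\setminus\mathcal E$ and vanishes on $\partial\Omega$. We always use the representative (4.4) of $\bar u$, extended to the poles by continuity where possible.

### 4.2. Exceptional desired states

We now show that a nonconstant locally optimal control rarely has degenerate points. The reason is that its observed values must move when the desired states move.

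**Lemma 4.2 (strong monotonicity).** *Let $\mathcal O\subset L^2(\Omega)$ be open, and let $\bar u$ be a nonconstant minimizer of $j_{\mathbf y}$ on $\mathbb U_{ad}\cap\mathcal O$. There is $n\in\mathbb N$ such that, for every $\mathbf z\in\mathbb R^N$ and every minimizer $u'$ of $j_{\mathbf y+\mathbf z}$ on $\mathbb U_{ad}\cap\mathcal O$,*

$$\mathbf z\cdot(F(u')-F(\bar u))\ge\frac1{8n}\min\{|\mathbf z|,|\mathbf z|^2\}.\tag{4.7}$$

*Proof.* *Step 1.* The control $\bar u$ is continuous and nonconstant on the connected set $\Omega\setminus\mathcal D$. Hence there is a ball $B\Subset\Omega\setminus\mathcal D$ on whose closure $\mathtt a<\bar u<\mathtt b$ and $\bar u\ne0$. In $B$ we have $\bar u=\phi$, and therefore $\bar y\ne0$.

We extend functions in $L^\infty(B)$ by zero and claim that $F'(\bar u):L^\infty(B)\to\mathbb R^N$ is onto. If not, (4.3) gives a vector $(b_t)\ne0$ with $\sum_tb_tG_t=0$ in $B$. By (E.3), this sum vanishes in $\Omega\setminus\mathcal D$. But it is unbounded near any $t$ with $b_t\ne0$, which is a contradiction.

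Let $L:\mathbb R^N\to L^\infty(B)$ be a linear right inverse of $F'(\bar u)$. By (4.3), $j_{\mathbf y}'(\bar u)L=0$. Taylor's theorem provides $n\in\mathbb N$ such that, for $|\mathbf w|\le1/n$, the control $v:=\bar u+L\mathbf w$ belongs to $\mathbb U_{ad}\cap\mathcal O$ and

$$j_{\mathbf y}(v)\le j_{\mathbf y}(\bar u)+n|\mathbf w|^2,\qquad|F(v)-F(\bar u)-\mathbf w|\le|\mathbf w|/4.\tag{4.8}$$

*Step 2.* Let $\mathbf z\ne0$. Choose $\mathbf w$ in the direction of $\mathbf z$ with $|\mathbf w|=\min\{1,|\mathbf z|\}/(2n)$. The functionals $j_{\mathbf y+\mathbf z}$ and $j_{\mathbf y}-\mathbf z\cdot F$ differ by a constant. The minimality of $\bar u$ and $u'$ thus gives

$$j_{\mathbf y}(\bar u)-\mathbf z\cdot F(u')\le j_{\mathbf y}(u')-\mathbf z\cdot F(u')\le j_{\mathbf y}(v)-\mathbf z\cdot F(v).$$

With (4.8), we conclude that

$$\mathbf z\cdot(F(u')-F(\bar u))\ge\tfrac34|\mathbf z||\mathbf w|-n|\mathbf w|^2\ge\tfrac14|\mathbf z||\mathbf w|,$$

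which is (4.7). ∎

Keep all data other than $\mathbf y$ fixed. Let $\mathcal N$ be the set of $\mathbf y\in\mathbb R^N$ for which some nonconstant locally optimal control has a state that vanishes at a point of $\mathcal D$. The next proof uses a covering argument of the kind familiar from the theory of monotone maps; see [1].

**Theorem 4.3 (size of the exceptional set).** *The set $\mathcal N$ is countably $(N-1)$-rectifiable. It is empty if $f_0\ge0$ a.e. or $f_0\le0$ a.e.*

*Proof.* Fix a countable base of the topology of $L^2(\Omega)$ and a countable cover of $\mathbb R^N$ by cubes of diameter one. Given a base set $\mathcal O$, a cube $Q$, $n\in\mathbb N$, and $t\in\mathcal D$, consider the pairs $(\mathbf y,\bar u)$ such that

- $\mathbf y\in Q$ and $\bar u$ minimizes $j_{\mathbf y}$ on $\mathbb U_{ad}\cap\mathcal O$;
- $F_t(\bar u)=0$ and the conclusion of Lemma 4.2 holds with this $n$.

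By Lemma 4.2, every $\mathbf y\in\mathcal N$ occurs in one of these countably many classes. For two pairs $(\mathbf y,\bar u)$ and $(\mathbf y',u')$ in the same class, (4.7) gives

$$|\mathbf y'-\mathbf y|\le8n|F(u')-F(\bar u)|.$$

On each class, $\mathbf y$ is therefore a Lipschitz function of $F(\bar u)$, which lies in a fixed coordinate hyperplane. This proves the first assertion.

If $f_0\not\equiv0$ has one sign, then (4.2) and the maximum principles show that $\bar y$ has no zero in $\Omega$, as observed in [14]. If $f_0\equiv0$, then $\bar y\equiv0$ and $\bar u\equiv\Pi(0)$. ∎

**Remark 4.4 (one observation point).** Let $N=1$. Then $\mathcal N$ is countable. Moreover, Lemma 4.2 with $\mathcal O=L^2(\Omega)$ shows that at most one value of $y_t$ admits a nonconstant *globally* optimal control with $\bar y(t)=0$.

## 5. Regularity of locally optimal controls

In this section, $\bar u$ is any locally optimal control.

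### 5.1. Regularity away from degenerate points

At a nonconvex boundary, $\bar y$ and $\bar p$ need not be Lipschitz. We use the decay of each factor to compensate for the gradient of the other. In the case (B.1), the constraints remove the singularity instead; a related effect for Dirichlet control appears in [2].

**Lemma 5.1 (regularity up to the boundary).** *For every small $\rho>0$, we have $\bar u\in W^{1,q}(\Omega\setminus\bigcup_{t\in\mathcal Z}\bar B_\rho(t))$ in each of the following cases:*

- *(a) $d=3$ and $q=3$;*
- *(b) $d=2$ and $q<\infty$;*
- *(c) $q=\infty$, $\eta>d$, and (B) holds.*

*Proof.* In all cases $W^{1,\eta}\hookrightarrow L^q$. Since $\bar y,\bar p\in W^{2,\eta}_{loc}(\Omega\setminus\mathcal E)$, we have $\bar u\in W^{1,q}_{loc}(\Omega\setminus\mathcal E)$. At $t\in\mathcal E\setminus\mathcal Z$, (4.5) shows that $\phi$ tends to $+\infty$ or to $-\infty$, so $\bar u$ is constant near $t$.

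It remains to consider a thin boundary strip, in which $\bar p=p_0$ and $\Delta p_0$ is bounded. Case (a) follows from $\bar y,p_0\in W^{1,3}(\Omega)\cap C(\bar\Omega)$. Under (B.1), we have $|\phi|<\mathtt m$ near $\partial\Omega$, so $\bar u=\Pi(0)$ there.

In the remaining cases $\eta\ge d$, and Theorem 3.2 applies to $\bar y$ with $s=\eta$ and to $p_0$ with $s=5/2$. Let $x$ be close to $\partial\Omega$, and let $B$ be the ball about $x$ of radius $\ell:=\operatorname{dist}(x,\partial\Omega)/4$. For $w\in\{\bar y,p_0\}$, Theorem 3.2 and (3.1) give

$$\|w\|_{L^\infty(2B)}\lesssim\ell^{1/2},\qquad\|\nabla w\|_{L^q(B)}\lesssim\ell^{d/q-1/2}.$$

The product rule yields $\|\nabla\bar u\|_{L^q(B)}\le\|\nabla\phi\|_{L^q(B)}\lesssim|B|^{1/q}$. This proves (c). For (b), Vitali's lemma covers the strip by countably many such balls with $\sum|B|\lesssim|\Omega|$, and we sum the $q$th powers. ∎

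### 5.2. Sobolev regularity on Lipschitz domains

**Theorem 5.2 ($W^{1,q}(\Omega)$-regularity of $\bar u$).** *Let $f_0\in L^\eta(\Omega)$ with $\eta\ge2$. Then $\bar u\in W^{1,q}(\Omega)$ for*

$$q<\infty\ \text{ if }d=2,\qquad q<\min\{3,\,1+2\eta/3\}\ \text{ if }d=3.$$

*Proof.* Points are removable for Sobolev functions when $d\geq2$. By Lemma 5.1, it therefore suffices to show that $|\nabla\bar u|^q$ is integrable near a degenerate point, which we take as the origin. Since $\bar y\in W^{2,\eta}_{loc}(\Omega)$ and $\bar y(0)=0$,

$$|\bar y|\lesssim r^\sigma\quad\text{for every }0<\sigma<\min\{1,2-d/\eta\}.\tag{5.1}$$

*Case 1: $d=2$.* By (4.5) and (4.6), $|\nabla\phi|\lesssim|\nabla\bar y||\log r|+r^{\sigma-1}$. The claim follows, because $\nabla\bar y\in L^s_{loc}(\Omega)$ for all $s<\infty$ and $\sigma$ may be taken close to one.

*Case 2: $d=3$.* We may assume that $2\le q<3$. Let $A:=B_2\setminus\bar B_1$ and $A':=B_3\setminus\bar B_{1/2}$. For small $\rho$, we apply (E.2) on $B_4\setminus\bar B_{1/4}$ to $\bar y(\rho\,\cdot)$ and $\bar p(\rho\,\cdot)$. This gives

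$$\|\bar y(\rho\,\cdot)\|_{H^2(A')}\lesssim\rho^\sigma+\rho^{2-3/\eta}\lesssim\rho^\sigma,\qquad\|\bar p(\rho\,\cdot)\|_{H^2(A')}\lesssim\rho^{-1}.$$

Since $H^2(A')$ is an algebra, $\Phi:=\phi(\rho\,\cdot)$ satisfies $\|\Phi\|_{H^2(A')}\lesssim\rho^{\sigma-1}$.

We now use the boundedness of $\Pi$ to save one power of this norm. For $q=2$, this is the usual truncation argument; compare [7, Lemma 3.3]. Let $0\le\chi\in C_0^\infty(A')$ equal one on $A$. Since $\nabla\Phi\in H^1(A')\subset L^6(A')$, the field $\chi|\nabla\Phi|^{q-2}\nabla\Phi$ belongs to $W_0^{1,3/2}(A')$. Integration by parts and Hölder's inequality give

$$\begin{aligned}
\int\chi|\nabla\Pi(\Phi)|^q&=\int\chi|\nabla\Phi|^{q-2}\nabla\Phi\cdot\nabla\Pi(\Phi)=-\int\Pi(\Phi)\operatorname{div}(\chi|\nabla\Phi|^{q-2}\nabla\Phi)\\
&\lesssim\int_{A'}\big(|\nabla\Phi|^{q-1}+|\nabla\Phi|^{q-2}|\nabla^2\Phi|\big)\lesssim\|\Phi\|_{H^2(A')}^{q-1}.
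\end{aligned}$$

Scaling back, we obtain

$$\int_{\rho A}|\nabla\bar u|^q\lesssim\rho^{3-q+(q-1)(\sigma-1)}=\rho^{2-(q-1)(2-\sigma)}.$$

The sum over dyadic $\rho$ converges if $q<1+2/(2-\sigma)$. Letting $\sigma$ approach its upper bound in (5.1) gives the stated range. ∎

### 5.3. Behavior at a degenerate point

Let $\eta>d$ and $\beta:=1-d/\eta$. For $t\in\mathcal Z$ we have $c_t=-y_t$, and we define

$$\mathbf v_t:=-\frac{y_t\,\nabla\bar y(t)}{\alpha\,|\mathbb S^{d-1}|}.$$

Take $t=0$. By (E.2), $\bar y=\nabla\bar y(0)\cdot x+O_1(r^{1+\beta})$, and (4.6) gives $\bar yp_0=O_1(r)$. Inserting both into $\alpha\phi=c_t\bar y\Gamma+\bar yp_0$, we find

$$\phi=\mathbf v_t\cdot x\,\log(1/r)+O_1(r)\qquad\text{if }d=2,\tag{5.2}$$

$$\phi=\mathbf v_t\cdot\omega+E,\quad E=O_1(r^\beta)\qquad\text{if }d=3.\tag{5.3}$$

**Theorem 5.3 (two dimensions).** *Let $d=2$, $\eta>2$, and $t\in\mathcal Z$. Near $t$, the control is log-Lipschitz:*

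$$|\bar u(x)-\bar u(x')|\lesssim|x-x'|\,(1+|\log|x-x'||).$$

*It is Lipschitz near $t$ if and only if $\mathtt m>0$ or $\mathbf v_t=0$.*

*Proof.* The function $x\log(1/r)$ is log-Lipschitz, and the remainder in (5.2) is Lipschitz. This proves the estimate and settles the case $\mathbf v_t=0$. If $\mathtt m>0$, then $\bar u=\Pi(0)$ near the origin, because $\phi\to0$.

Let $\mathtt m=0$ and $\mathbf v_t\ne0$. Then $\bar u(0)=0$, and $[\mathtt a,\mathtt b]$ contains a one-sided neighborhood of zero. On one of the two rays with directions $\pm\mathbf v_t$, we thus have $\bar u=\phi$ for small $r$. Along that ray, $|\bar u|/r\to\infty$. ∎

**Theorem 5.4 (three dimensions).** *Let $d=3$, $\eta>3$, and $t\in\mathcal Z$. Then $\bar u(t+r\omega)\to\Pi(\mathbf v_t\cdot\omega)$ as $r\downarrow0$, uniformly in $\omega$. Moreover:*

- *(i) If $|\mathbf v_t|>\mathtt m$, then $\bar u$ has no continuous extension to $t$.*
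- *(ii) If $|\mathbf v_t|<\mathtt m$, then $\bar u$ is constant near $t$.*
- *(iii) If $|\mathbf v_t|=\mathtt m$, then $\bar u$ is Hölder continuous near $t$ with exponent $2\beta/(2+\beta)$.*
- *(iv) Let $|\mathbf v_t|=\mathtt m$ and assume (S). If $\mathtt m=0$, then $\bar u$ is Lipschitz near $t$. If $\mathtt m>0$, put $\mathbf e:=\mathbf v_t/\Pi(0)$. Then the limit*
$$\kappa_t:=\lim_{r\downarrow0}\frac1r\Big(\frac{\phi(t+r\mathbf e)}{\Pi(0)}-1\Big)$$
*exists. If $\kappa_t\le0$, then $\bar u$ is Lipschitz near $t$. If $\kappa_t>0$, then $\bar u$ is Hölder continuous near $t$ with exponent $2/3$ and with no larger exponent.*

*Proof.* *Step 1.* The limit and (ii) follow from (5.3). So does (i), since $\Pi$ is constant on $[-|\mathbf v_t|,|\mathbf v_t|]$ exactly when $|\mathbf v_t|\le\mathtt m$.

*Step 2.* Let $|\mathbf v_t|=\mathtt m$. We claim that

$$|\bar u-\Pi(0)|\lesssim r^\beta,\qquad|\nabla\bar u|\lesssim r^{\beta/2-1}.\tag{5.4}$$

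If $\mathtt m=0$, this is immediate from (5.3). If $\mathtt m>0$, then $\mathbf e$ is a unit vector, and near the origin

$$\bar u=\Pi(0)(1+\psi^+),\qquad\psi:=\frac{\phi}{\Pi(0)}-1=-\frac12|\omega-\mathbf e|^2+\frac{E}{\Pi(0)}.\tag{5.5}$$

Since $|\nabla(\mathbf e\cdot\omega)|\le|\omega-\mathbf e|/r$, we have

$$|\nabla\psi|\lesssim|\omega-\mathbf e|/r+|\nabla E|.\tag{5.6}$$

On $\{\psi>0\}$, (5.5) gives $|\omega-\mathbf e|\lesssim r^{\beta/2}$, and (5.4) follows.

Now let $|x'|\le|x|=r<1$ and $h:=|x-x'|$. If $h\ge\frac12r^{1+\beta/2}$, the first bound in (5.4) gives $|\bar u(x)-\bar u(x')|\lesssim h^{2\beta/(2+\beta)}$. Otherwise $x'\in B_{r/2}(x)$, and the second bound gives

$$|\bar u(x)-\bar u(x')|\lesssim hr^{\beta/2-1}\lesssim h^{2\beta/(2+\beta)}.$$

This proves (iii).

*Step 3.* Assume also (S), and decrease $\beta$ so that (S) holds with this exponent. By (5.4) and (A.3), both $V$ and $\tilde V$ equal $V_0+O(r^\beta)$, where $V_0:=\Pi(0)+\partial_ya(0,0)$. By (4.2), $\Delta\bar y$ is an affine function plus $O(r^{1+\beta})$. We subtract a cubic polynomial whose Laplacian is this affine function and apply (E.4). This yields a quadratic form $Q$ with

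$$\bar y=\nabla\bar y(0)\cdot x+Q(x)+O_1(r^3).$$

By (4.5) and $\Delta r=2/r$, the Laplacian of $p_0-c_tV_0r/(8\pi)$ is $O(r^{\beta-1})$. It thus belongs to $L^s$ near the origin for some $s>3$, and (E.2) gives $p_0=p_0(0)+O_1(r)$. Multiplying the expansions of $\bar y$ and $\bar p$, we obtain

$$E=rH(\omega)+O_1(r^2),\qquad H(\omega):=\frac1\alpha\Big(\frac{c_t}{4\pi}Q(\omega)+p_0(0)\nabla\bar y(0)\cdot\omega\Big).$$

In particular $E=O_1(r)$, which settles the case $\mathtt m=0$.

*Step 4.* Let $\mathtt m>0$. Step 3 shows that $\kappa_t=H(\mathbf e)/\Pi(0)$ and

$$\psi=-\tfrac12|\omega-\mathbf e|^2+\kappa_tr+O(r|\omega-\mathbf e|+r^2).$$

If $\kappa_t\le0$, then $|\omega-\mathbf e|\lesssim r$ on $\{\psi>0\}$. By (5.5) and (5.6), $\nabla\bar u$ is bounded.

If $\kappa_t>0$, Step 2 applies with $\beta=1$ and gives the exponent $2/3$. For small $r$ we have $\psi(r\mathbf e)\ge\kappa_tr/2$, whereas $\psi(r\omega)<0$ if $|\omega-\mathbf e|^2=4\kappa_tr$. Thus $\bar u$ changes by at least $\mathtt m\kappa_tr/2$ between two points at distance $2\kappa_t^{1/2}r^{3/2}$. This excludes every larger exponent. ∎

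### 5.4. Global Lipschitz regularity

We can now state the main result.

**Theorem 5.5 (Lipschitz regularity of $\bar u$).** *Let $f_0\in L^\eta(\Omega)$ with $\eta>d$, and assume (B).*

- *(i) For every $\mathbf y$ outside the countably $(N-1)$-rectifiable set $\mathcal N$, all locally optimal controls belong to $C^{0,1}(\bar\Omega)$. If $f_0$ does not change sign, this holds for every $\mathbf y$.*

*Now let $\mathbf y$ be arbitrary and let $\bar u$ be locally optimal.*

- *(ii) If $d=2$, then $\bar u$ is log-Lipschitz on $\bar\Omega$. It belongs to $C^{0,1}(\bar\Omega)$ if and only if $0\notin[\mathtt a,\mathtt b]$ or $\nabla\bar y$ vanishes on $\mathcal Z$.*
- *(iii) If $d=3$, then $\bar u\in C(\bar\Omega)$ if and only if $|\mathbf v_t|\le\mathtt m$ for all $t\in\mathcal Z$. If all these inequalities are strict, then $\bar u\in C^{0,1}(\bar\Omega)$.*
- *(iv) If $d=3$ and (S) holds, then $\bar u\in C^{0,1}(\bar\Omega)$ if and only if every $t\in\mathcal Z$ satisfies $|\mathbf v_t|\le\mathtt m$, with $\kappa_t\le0$ whenever $|\mathbf v_t|=\mathtt m>0$.*

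*Proof.* For small $\rho$, the set $\Omega\setminus\bigcup_{t\in\mathcal Z}\bar B_\rho(t)$ is a Lipschitz domain. By Lemma 5.1(c), $\bar u$ is Lipschitz on its closure. If $\mathbf y\notin\mathcal N$, then $\bar u$ is constant or $\mathcal Z=\emptyset$, so (i) follows from Theorem 4.3. Assertions (ii)–(iv) follow by applying Theorems 5.3 and 5.4 at the finitely many points of $\mathcal Z$. ∎

The global Lipschitz result of [13] is a special case of (ii). The three-dimensional result of [14] is a special case of (i).

## 6. Sharpness

### 6.1. Singularities at observation points

Our examples are strongly convex problems. Suppose that $a(x,y)=a_0(x)y$ with $a_0+\mathtt a\ge0$, and that $\|f\|_{L^2(\Omega)}\le M$. For $u\in\mathbb U_{ad}$, we apply (E.1) to (1.2), to (4.1), and to the derivative of (4.1). This gives

$$|F_t(u)|\le C_0M,\qquad|F_t''(u)h^2|\le2C_0^3M\|h\|_{L^2(\Omega)}^2.$$

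Consequently,

$$j_{\mathbf y}''(u)h^2\ge\|h\|_{L^2(\Omega)}^2\quad\text{if }|\mathbf y|\le2\text{ and }\alpha\ge1+2NC_0^3M(C_0M+2).\tag{6.1}$$

In this case there is exactly one locally optimal control. It is globally optimal and is characterized by (4.4).

**Theorem 6.1 (irregular optimal controls).** *Let $\Omega$ and $\mathcal D$ be arbitrary, let $a\equiv0$, and fix $\eta\in[2,3)$. For every sufficiently large $\alpha$ there is $\mathtt b_0>0$ with the following property. Let $0\le\mathtt a<\mathtt b\le\mathtt b_0$, with $\mathtt a=0$ if $d=2$.*

- *(i) There are $f\in C_0^\infty(\Omega)$ and a set of desired states of positive $(N-1)$-dimensional Hausdorff measure for which the optimal control is unique and not Lipschitz. If $d=3$, it is discontinuous and does not belong to $W^{1,3}(\Omega)$.*
- *(ii) If $d=3$, there are $f\in L^\eta(\Omega)$ and $\mathbf y$ for which the optimal control is unique and does not belong to $W^{1,1+2\eta/3}(\Omega)$.*

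*Proof.* *Step 1: a degenerate point.* Take $t=0\in\mathcal D$. Put

$$\ell(r):=1\ \text{ for (i)},\qquad\ell(r):=r^{1-3/\eta}|\log r|^{-3/(2\eta)}\ \text{ for (ii)}.$$

For $|\tau|\le1$, define $w_\tau:=\zeta_t\,(x_1\ell(r)+\tau)$ and $f_\tau:=-\Delta w_\tau$. In case (ii), $|\nabla^2w_\tau|^\eta\lesssim r^{-3}|\log r|^{-3/2}$ near the origin. Hence $w_\tau\in W^{2,\eta}(\Omega)$ and $f_\tau\in L^\eta(\Omega)$. In both cases, $w_\tau(0)=\tau$.

Choose $\alpha$ as in (6.1) with $M:=\max_{|\tau|\le1}\|f_\tau\|_{L^2(\Omega)}$, and let $|\mathbf y|\le2$. The reduced cost for $f=f_\tau$ depends continuously on $(\tau,\mathbf y)$, uniformly on $\mathbb U_{ad}$. By strong convexity, its minimizer $\bar u\in L^2(\Omega)$ depends continuously on $(\tau,\mathbf y)$. By (E.1), so does $\bar y(0)$.

The difference $g:=\bar y-w_\tau\in H_0^1(\Omega)$ satisfies $|\Delta g|=|\bar u\bar y|\le\mathtt bC_0M$. By (E.1) and (E.2), we can choose $\mathtt b_0<1/(16\pi\alpha)$ such that

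$$|g|+|\nabla g|\le1/2\quad\text{near the origin},\tag{6.2}$$

uniformly in $(\tau,\mathbf y)$. Let $\mathbf y^*$ have component $-1$ at $t$ and all other components zero. For $\mathbf y=\mathbf y^*$, (6.2) shows that $\bar y(0)<0$ if $\tau=-1$ and $\bar y(0)>0$ if $\tau=1$. We fix $\tau$ with $\bar y(0)=0$ and put $f:=f_\tau$.

*Step 2: proof of (i).* Consider any $\mathbf y$ with $|\mathbf y|\le2$, $y_t\le-1/2$, and $\bar y(0)=0$. Then $t\in\mathcal Z$, and $|\nabla\bar y(0)|\ge1/2$ by (6.2). If $d=2$, Theorem 5.3 shows that $\bar u$ is not Lipschitz.

If $d=3$, then $|\mathbf v_t|\ge1/(16\pi\alpha)>\mathtt b$. By (5.3), $\bar u$ takes both values $\mathtt a$ and $\mathtt b$ on every small sphere $\partial B_r$, so it is discontinuous. Morrey's inequality on the sphere gives $\int_{\partial B_r}|\nabla\bar u|^3\gtrsim1/r$. Thus $\bar u\notin W^{1,3}(\Omega)$.

In particular, the optimal control for $\mathbf y^*$ is nonconstant. By Lemma 4.2 with $\mathcal O=L^2(\Omega)$, the value $\bar y(0)$ becomes negative if we change $y_t$ to $-3/2$, and positive if we change it to $-1/2$. These signs persist under small changes of the other $N-1$ components. For each such change, some $y_t\in(-3/2,-1/2)$ therefore gives $\bar y(0)=0$. The resulting set of desired states projects onto a neighborhood of zero in $\mathbb R^{N-1}$. This proves (i).

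*Step 3: proof of (ii).* Take $\mathbf y=\mathbf y^*$. By (6.2), $\bar y=x_1\ell(r)+O(r)$. Since $r\ell(r)\to0$, (4.5) gives

$$\phi=\frac{\omega_1\ell(r)}{4\pi\alpha}+O(1),\qquad\text{where }\ell(r)\to\infty.$$

Hence there is $C$ such that, for small $r$, $\bar u=\mathtt b$ if $\omega_1\ge C/\ell(r)$ and $\bar u=\mathtt a$ if $\omega_1\le-C/\ell(r)$. Along each meridian of $\partial B_r$, the control passes from $\mathtt a$ to $\mathtt b$ on an arc of length $O(r/\ell(r))$ that crosses the equator $\{x_1=0\}$. We apply Hölder's inequality on these arcs and integrate along the equator. For $q=1+2\eta/3$ and almost every small $r$, this gives

$$\int_{\partial B_r}|\nabla\bar u|^q\gtrsim r\Big(\frac r{\ell(r)}\Big)^{1-q}=\frac1{r|\log r|}.$$

The right-hand side is not integrable at zero. ∎

**Remark 6.2 (the exponent $2/3$ occurs).** Let $d=3$, $\mathcal D=\{0\}$, and $y_t=-1$. Let $G_t=\Gamma_t+R_t$ be given by Lemma 4.1 with $V\equiv1$. For $k\in\mathbb R$, put $w:=\zeta_t(x_1+kx_1^2)$ and $f:=-\Delta w+w$. Choose $\alpha$ as in (6.1), and set

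$$\mathtt a:=\frac1{4\pi\alpha},\qquad\mathtt b:=\mathtt a+1,\qquad\bar u:=\Pi(\alpha^{-1}wG_t),\qquad a(x,y):=(1-\bar u(x))y.$$

Then (A.1)–(A.3) hold, and the state and adjoint state of $\bar u$ are $w$ and $G_t$. Thus (4.4) holds, and $\bar u$ is the unique optimal control. We have $|\mathbf v_t|=\mathtt m$, so $\bar u$ is Hölder continuous near the origin by Theorem 5.4(iii). Hence (S) holds. A direct computation gives $\kappa_t=k+4\pi R_t(0)$, which takes every real value as $k$ varies.

### 6.2. Singularities at the boundary

**Theorem 6.3 (necessity of the exponent $1/2$).** *Let $d=3$ and $0\in[\mathtt a,\mathtt b]$. Suppose that $\Omega$ coincides near $\xi\in\partial\Omega$ with $\xi+K$, where $\lambda(K)<1/2$. If $f_0\ge0$ and $f_0\not\equiv0$, then there is a nonempty open set of desired states for which no locally optimal control belongs to $C^{0,1}(\bar\Omega)$.*

*Proof.* By (4.2), $0<\bar y\le C_0\|f_0\|_{L^2(\Omega)}$ in $\Omega$. If $\mathtt b>0$, take all $y_t<0$ and put $\varsigma:=1$. If $\mathtt b=0$, take all $y_t>C_0\|f_0\|_{L^2(\Omega)}$ and put $\varsigma:=-1$. In both cases $\varsigma c_t>0$ for all $t$.

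Lemma 4.1 and the maximum principles give $G_t>0$ in $\Omega\setminus\mathcal D$. Near $\xi$, which we take as the origin, each $v\in\{\bar y,\varsigma\bar p\}$ is therefore positive in $\Omega$ and satisfies $-\Delta v+\Lambda v\ge0$. Here $\Lambda$ is an upper bound for $V$ and $\tilde V$.

Let $\Sigma$ be the cross-section of $K$. By the Rayleigh principle, there is a smooth domain $\Sigma'\Subset\Sigma$ whose cone $K'$ has exponent $\lambda<1/2$. Let $\varphi>0$ be the first eigenfunction of $\Sigma'$, and put $W:=(r^\lambda+r^{\lambda+1})\varphi(\omega)$. For small $\rho$,

$$\Delta W=2(\lambda+1)r^{\lambda-1}\varphi\ge\Lambda W\quad\text{in }K'\cap B_\rho.$$

The function $W$ vanishes on $\partial K'$, and $v$ has a positive minimum on $\overline{K'}\cap\partial B_\rho$. The weak maximum principle gives $v\gtrsim W$ in $K'\cap B_\rho$.

Along any fixed ray in $K'$, we thus have $\varsigma\phi\gtrsim r^{2\lambda}$ and $\phi\to0$. By the choice of $\varsigma$, $\bar u=\phi$ on this ray for small $r$. Since $\bar u(0)=0$ and $2\lambda<1$, the control is not Lipschitz. ∎

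**Remark 6.4 (on condition (B)).** For a polyhedron in $\mathbb R^3$, the conclusion of Theorem 5.5(i) holds for all $f_0\in L^\eta(\Omega)$, $\eta>3$, if and only if (B.1) or (B.4) holds. The angle $\theta_*$ in (B.3) cannot be lowered either: Theorem 6.3 applies to a ball from which a circular cone of smaller half-aperture, with vertex at the center, has been removed. We do not claim that (B) is necessary for general three-dimensional Lipschitz domains.
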